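# Instrumental Variable Estimation of Nonlinear Causal Effect Models with Few Measured and Many Unmeasured Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Two stage least squares needs as many instruments as the causal effect has parameters. The control function method can manage with one, but it needs a model for the first stage and for the confounding. We determine what can be learned about a nonparametric causal effect from $k$ instruments without either model. Our premise is that part of the variation in the treatment comes from about $N$ small independent causes that are unrelated to the outcome error. These causes are not measured, their distributions are unknown, and they may be discrete. We show that the worst-case diameter of the identified set is of exact order $N^{-k/2}$, and that the minimax risk from $n$ observations is of exact order $\{\min(N,\log n)\}^{-k/2}$. No completeness condition, monotone first stage or control function is assumed. The optimal estimator augments the measured instruments with high frequency functions of the treatment. It also yields a pretest estimator, which agrees with the control function estimator when that estimator is correctly specified and remains minimax rate optimal when it is not.

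## 1. Introduction

Instrumental variable studies often have only one or two credible instruments, while the effect of the treatment is an unknown curve. Two stage least squares with $k$ instruments can fit at most $k$ functions of the treatment (Kelejian, 1971). An investigator who wants a more flexible curve usually turns to the control function method.

Guo & Small (2016) explained where the extra information in that method comes from. The control function estimator is a two stage least squares estimator with augmented instruments, one for each nonlinear term, built from the treatment itself. They are valid when the first stage is additive and the confounding is linear in the first stage error. Otherwise the estimator can be badly biased. Guo and Small check the augmented instruments with a Hausman test against ordinary two stage least squares. That test needs enough measured instruments to fit the whole curve, so it is unavailable just when the augmented instruments are indispensable. The goal of this paper is to find out how well the curve can be estimated in that situation with no model for the first stage or the confounding.

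Some assumption is necessary, since $k$ moment conditions cannot determine a function. We assume that the treatment has many *unmeasured* instruments. An exposure may be affected by many genes and incidental events that have no other bearing on the outcome, although the investigator can name only one or two. We let $N$ measure how many such causes there are. The rest of the treatment may depend on the confounders and the measured instruments in any way.

We show that this assumption determines the effect up to an error of exact order

$$
\{\min(N,\log n)\}^{-k/2}.
$$

Both the upper and the lower bound hold uniformly in $N$ and $n$. Thus a single binary instrument is informative about the whole curve, and each further instrument gains exactly one more factor of $\{\min(N,\log n)\}^{-1/2}$. For finite $N$ the effect need not be point identified, and $N^{-k/2}$ is the sharp order of what remains unknown.

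Earlier work obtains nonparametric effects in other ways. Nonparametric two stage least squares assumes completeness (Newey & Powell, 2003; Hall & Horowitz, 2005), which fails for finitely many instruments. In severely ill-posed designs its rate is a power of $\log n$ fixed by the smoothness of the effect (Chen & Reiss, 2011). Control function methods use a scalar first stage error that enters additively or monotonically (Newey et al., 1999), and under such restrictions a discrete instrument can suffice (Torgovitsky, 2015; D'Haultfœuille & Février, 2015). Centorrino et al. (2019) and Loh (2019) use full independence of a discrete instrument together with further identifying conditions. Dong et al. (2026) construct instruments from the treatment when the confounding bias lies in a specified subspace.

The closest work in spirit treats noise as a source of identification. Eckles et al. (2020) use noise of known distribution in the running variable of a regression discontinuity design. Li et al. (2024) separate nonlinear effects from confounding when all errors are jointly normal. Janzing et al. (2009) study hidden confounders in additive noise models, and Schennach & Hu (2013) use nonlinearity to identify measurement error models. None of these gives the bounds studied here. Our upper bound is related to the stability theory for Cramér's decomposition theorem, where logarithmic rates also arise (Linnik & Ostrovskii, 1977). Our lower bound uses the saddle point method of Hayman (1956).

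Section 2 sets up the model and the estimator. Section 3 states the bounds, and Section 4 gives the pretest estimator. Section 5 discusses limitations and Section 6 concludes. The proofs are in the Appendix.

## 2. Set up of model and description of methods

### 2.1 Set up of model

Let $Y$ be the outcome and $X$ a scalar treatment. As in Guo & Small (2016), the effect is additive, so the observed data satisfy

$$
Y=g(X)+U. \tag{1}
$$

Here $g(x')-g(x)$ is the causal effect of moving the treatment from $x$ to $x'$, and $U$ contains the confounders. Let $I=(I_0,I_1,\dots,I_k)^T$, where $I_0=1$ and $I_1,\dots,I_k$ are the measured instruments. We observe $n\ge3$ i.i.d. copies of $(I,X,Y)$, and write $\|\gamma\|=\{E\gamma(X)^2\}^{1/2}$.

Fix $k\ge1$, $\sigma>0$ and $B\ge1$, and let $N\in[1,\infty]$. Positive constants $c,C,L_0$ depend only on $(k,\sigma,B)$ and may change from line to line. Let $\mathcal G$ be the set of locally Lipschitz functions with $|\gamma(0)|\le B$ and $|\gamma'(x)|\le B(1+|x|)^B$ almost everywhere.

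**Assumption 1 (Relevance)** *$EI_j^2\le B$ for each $j$, and the matrix $(EI_jX^l)_{0\le j,l\le k}$ has an inverse of operator norm at most $B$.*

**Assumption 2 (Exogeneity)** *$E(IU)=0$.*

**Assumption 3 (Unmeasured instruments)** *$X=W+\xi$, where $\xi$ is independent of $(W,U)$ and*

$$
|Ee^{it\xi}|\le e^{-\sigma^2t^2/2}+e^{-N}\qquad\text{for }|t|\le e^N. \tag{2}
$$

**Assumption 4 (Regularity)** *$g\in\mathcal G$, and for all $x>0$,*

$$
\Pr(|X|>x)\le Be^{-x/B},\qquad \Pr(|U|>x)\le B\exp\{-\min(x^2,x\sqrt N)/B\}.
$$

Let $\mathcal P_N$ be the class of models satisfying (1) and Assumptions 1–4. These classes decrease as $N$ grows.

**Remark 1** *Assumptions 1 and 2 are what two stage least squares needs to fit a polynomial of degree $k$. For $k=1$ they ask for one ordinary instrument. Neither $W$ nor $\xi$ is observed, and the form of the dependence among $W$, $U$ and $I$ is not modeled. Every sub-Gaussian error satisfies the tail condition on $U$ for some $B$.*

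### 2.2 Examples of unmeasured instruments

Condition (2) holds in the following cases. In the first two, $N$ is proportional to the number $M$ of causes.

1. *Continuous causes.* Let $\xi=M^{-1/2}\sum_{j\le M}\xi_j$, with the $\xi_j$ i.i.d. from any fixed density. For some $a>0$, their characteristic function has modulus at most $e^{-at^2}$ for $|t|\le1$ and at most $e^{-a}$ for $|t|\ge1$. Hence (2) holds with $\sigma^2=2a$ and $N=aM$.

2. *Genotypes.* Let $\xi=M^{-1/2}\sum_{j\le M}b_j\xi_j$, with independent Binomial$(2,1/2)$ variables $\xi_j$ and fixed $b_j\in[1,2]$. Then $|Ee^{it\xi}|\le\exp[-\sum_j\sin^2\{tb_j/(2\sqrt M)\}]$, which is at most $e^{-t^2/8}$ for $|t|\le\sqrt M$. For larger $|t|$, each summand has mean at least $1/50$ when $b_j$ is drawn uniformly. Hoeffding's inequality on a grid of $t$ then gives (2), with $\sigma=1/2$ and $N$ proportional to $M$, for all but an exponentially small fraction of the vectors $(b_j)$.

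3. *Normal noise.* A normal $\xi$ with variance at least $\sigma^2$ satisfies (2) with $N=\infty$. This covers nondegenerate bivariate normal errors independent of the instruments, whatever the first stage function is.

### 2.3 Description of the estimator

Assumption 3 implies that, for every real $\omega$,

$$
|Ee^{itX+i\omega U}|\le e^{-\sigma^2t^2/2}+e^{-N}\qquad\text{for }|t|\le e^N. \tag{3}
$$

For large $|t|$, the function $e^{itX}$ is therefore nearly orthogonal to each transformation $e^{i\omega U}$ of the error. These functions of the treatment are our augmented instruments.

Given $L\ge 1$, put

$$
A=3B\sqrt L,\qquad \varepsilon=e^{-L/4},\qquad \chi(r)=\min\{1,(|r|-A)_+\},
$$

and let $[r]$ be $r$ clipped to the interval $[-2A,2A]$. Write $E_n$ for the sample mean.

---

**Algorithm 1** Augmented instrument estimator

**Input:** observations of $(I,X,Y)$ and the constants $\sigma,B,N$.

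**Output:** an estimator $\hat g$ and a confidence set $\mathcal C_n$.

1: Set $L=\min(N,\log n)$. For $\gamma\in\mathcal G$, form the residual $R=Y-\gamma(X)$ and compute

$$
Q_n(\gamma)=\max\Big\{E_n\chi(R),\ \max_j\big|E_nI_j[R]\big|,\ \sup_{|t|\le e^L,\,|\omega|\le L}\big(|E_ne^{itX+i\omega R}|-e^{-\sigma^2t^2/2}\big)\Big\}.
$$

2: Let $\hat g$ minimize $Q_n$ over $\mathcal G$, and let $\mathcal C_n=\{\gamma\in\mathcal G:Q_n(\gamma)\le\varepsilon\}$.

---

A measurable minimizer exists because $\mathcal G$ is compact under locally uniform convergence and $Q_n$ is continuous.

## 3. What measured and unmeasured instruments reveal

### 3.1 The information in the augmented instruments

Call $\gamma\in\mathcal G$ *$L$-compatible* if its residual $R=Y-\gamma(X)$ satisfies

$$
\Pr(|R|>2A)\le3\varepsilon,\qquad
|Ee^{itX+i\omega R}|\le e^{-\sigma^2t^2/2}+3\varepsilon\quad\text{for }|t|\le e^L,\ |\omega|\le L. \tag{4}
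$$

The true $g$ is $L$-compatible for $L_0\le L\le N$. The first theorem, which does not use the measured instruments, says that any other compatible function differs from $g$ by nearly a polynomial.

**Theorem 1** *Suppose Assumptions 3 and 4 hold, $L$ is finite and $1\le L\le N$. For every $L$-compatible $\gamma$ there is a polynomial $P$ of degree at most $k$ such that*

$$
\|g-\gamma-P\|\le CL^{-k/2}.
$$

**Proof** In Appendix A. ∎

The exponent can be understood as follows. Put $\delta=g-\gamma$. The conditional characteristic functions of $R$ and $U$ given $X=x$ differ by the factor $e^{i\omega\delta(x)}$. After weighting by the density of $X$, both are nearly band-limited in $x$ and can be continued into the complex plane. This forces an approximation of $\delta$ to be $O(\sqrt L)$ on most of a disc of radius $c\sqrt L$. A function with that bound on the whole disc would have a Taylor remainder of order $\sqrt L\cdot L^{-(k+1)/2}$. The main difficulty is that the approximation can have poles.

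### 3.2 The identified set

The measured instruments remove the polynomial left by Theorem 1. For a model in $\mathcal P_N$, let $\Theta_N$ be the set of effect functions of all models in $\mathcal P_N$ with the same distribution of $(I,X,Y)$. From now on, assume $B\ge B_0(k,\sigma)$, a constant needed only for the lower bounds.

**Theorem 2** *For every $N\in[1,\infty]$,*

$$
cN^{-k/2}\le\sup_{\mathcal P_N}\ \sup_{\gamma\in\Theta_N}\|\gamma-g\|\le CN^{-k/2}.
$$

**Proof** In Appendices B and C. ∎

### 3.3 The minimax rate

**Theorem 3** *Let $L=\min(N,\log n)$. For every $N\in[1,\infty]$ and $n\ge3$,*

$$
cL^{-k/2}\le\inf_{\tilde g}\sup_{\mathcal P_N}E\|\tilde g-g\|\le\sup_{\mathcal P_N}E\|\hat g-g\|\le CL^{-k/2},
$$

*where the infimum is over all estimators. If $L\ge L_0$, then with probability at least $1-Cn^{-1/13}$ the set $\mathcal C_n$ contains $g$ and has diameter at most $CL^{-k/2}$.*

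**Proof** In Appendices B and C. ∎

**Remark 2** *The lower bounds hold under stronger assumptions than ours. In their construction, $I_j=Z^j$ for a variable $Z$ with $k+1$ values, and $E(U\mid Z)=0$. The noise $\xi$ is independent of $(Z,W,U)$ and has a known distribution, either normal or a sum of i.i.d. Laplace variables. For $k=1$, $Z$ is fully independent of $U$.*

**Remark 3** *A continuous instrument can satisfy Assumption 1 for every $k$ without any assumption of completeness. Suppose $X=Z+V$, with $V$ independent of a bounded $Z$ that has infinite support. Then $E(X^l\mid Z)$ is a monic polynomial of degree $l$, so $I_j=Z^j$ satisfies Assumption 1 for each $k$, with a suitable $B$. Any prescribed power of $1/L$ is then attainable, even when $g$ is only Lipschitz.*

## 4. A pretest estimator

When the control function assumptions are correct, the control function estimator converges much faster than the rate in Theorem 3. The criterion $Q_n$ lets us keep that precision while guarding against misspecification, with as few as one instrument.

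---

**Algorithm 2** Pretest estimator

**Input:** the input of Algorithm 1, and an estimator $\tilde g$ with values in $\mathcal G$, such as a control function fit.

**Output:** the pretest estimator $\hat g^{\rm Pretest}$.

1: Run Algorithm 1 and compute $Q_n(\tilde g)$.

2: Return $\tilde g$ if $Q_n(\tilde g)\le\varepsilon$, and return $\hat g$ otherwise.

---

**Theorem 4** *For every choice of $\tilde g$,*

$$
\sup_{\mathcal P_N}E\|\hat g^{\rm Pretest}-g\|\le C\{\min(N,\log n)\}^{-k/2}.
$$

*Suppose also that $N\ge L_0$ and that, at a given model in $\mathcal P_N$, $\{E_n(\tilde g-g)^2\}^{1/2}=o_p(n^{-1/4}/\log n)$. Then $\Pr(\hat g^{\rm Pretest}=\tilde g)\to1$.*

**Proof** In Appendix B. ∎

The second condition holds for a $\sqrt n$-consistent parametric control function estimator. The pretest estimator then has the same limiting distribution as that estimator.

## 5. Discussion

Assumption 3 is substantive. It requires that some of the treatment variation be unconfounded, and it is not implied by the control function assumptions. The constants $\sigma$ and $N$ describe the amount and the fineness of that variation, and can be treated as sensitivity parameters. Since $g\in\mathcal C_n$ with high probability, an empty $\mathcal C_n$ is evidence against the model.

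The additive effect in (1) is essential to the proof, and we do not treat effect heterogeneity or binary outcomes. Our results concern orders of magnitude. The constants in the proofs are very large, and we do not give an efficient way to minimize $Q_n$.

## 6. Conclusion

With $k$ measured instruments and about $N$ unmeasured ones, a nonparametric causal effect can be estimated with error of order $\{\min(N,\log n)\}^{-k/2}$, and no estimator does better uniformly. The shape of the effect can thus be learned without the order condition of two stage least squares and without a control function model. The lower bound shows that any uniformly faster rate must come from further assumptions, such as those of the control function method. The pretest estimator uses such assumptions when they are correct and retains the optimal worst-case rate when they are not.

## Appendix A. Proof of Theorem 1

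We need two facts from complex analysis. The first uses Cartan's lemma (Levin, 1996, Lecture 11): for any $a_1,\dots,a_m\in\mathbb C$ and $H>0$, we have $\prod_j|z-a_j|\ge(H/e)^m$ outside at most $m$ discs whose radii sum to at most $2H$.

**Lemma 5** *Let $\psi$ be analytic on $|z|\le4\rho$, with $\psi(0)=1$ and $|\psi|\le\Lambda$. Let $0<\eta\le1$. There are at most $\log_2\Lambda$ open discs, with radii summing to at most $\eta\rho$, outside which*

$$
|\psi(z)|\ge\Lambda^{-2}\{\eta/(8e)\}^{\log_2\Lambda}\qquad\text{for }|z|\le\rho .
$$

**Proof** By Jensen's formula, $\psi$ has $m\le\log_2\Lambda$ zeros $a_j$ in $|z|\le2\rho$. Let $\psi_1=\psi/\prod_j\{(z-a_j)/(2\rho)\}$. Then $|\psi_1(0)|\ge1$, and $|\psi_1|\le\Lambda$ by the maximum principle. Harnack's inequality for $\log(\Lambda/|\psi_1|)$ on $|z|<2\rho$ gives $|\psi_1|\ge\Lambda^{-2}$ on $|z|\le\rho$. Apply Cartan's lemma with $H=\eta\rho/4$ and double the radii. ∎

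**Lemma 6** *Let $\psi$ be analytic on $|z|\le2r$, with $|\psi|\le\Lambda$ there and $|\psi|\le\theta\Lambda$ on the real diameter, where $\theta\le1$. Then $|\psi|\le\theta^{1/3}\Lambda$ on $|z|\le r$.*

**Proof** In either half disc, the harmonic measure of the diameter at a point with $|z|\le r$ is at least $1-(4/\pi)\arctan(1/2)>1/3$. Apply the two constants theorem (Ransford, 1995, Section 4.3). ∎

**Proof [Proof of Theorem 1]** Functions in $\mathcal G$ have bounded norm, so we may assume $L\ge L_0$. Put $\ell=\sqrt L$ and $\delta=g-\gamma$. Both $U$ and $R=U+\delta(X)$ satisfy (4).

*Step 1: analytic approximations.* Let $T=\sqrt2\,\ell/\sigma$ and define the entire functions

$$
F(\omega,z)=\frac1{2\pi}\int_{-T}^TE\big(e^{itX+i\omega[U]}\big)e^{-itz}dt,\qquad
G(\omega,z)=\frac1{2\pi}\int_{-T}^TE\big(e^{itX+i\omega[R]}\big)e^{-itz}dt.
$$

They satisfy

$$
|F|,\ |G|\le T\exp(2A|\mathrm{Im}\,\omega|+T|\mathrm{Im}\,z|). \tag{5}
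$$

Primes on $F$ and $G$ denote derivatives in $\omega$. Set

$$
f(z)=F(0,z)=G(0,z),\qquad h(z)=-i\{G'(0,z)-F'(0,z)\},\qquad \Delta=h/f.
$$

Let $\varphi_b$ be the normal density with mean zero and standard deviation $b=e^{-L/8}$. For real $x$ and $\omega$, put

$$
G_b(\omega,x)=E\{e^{i\omega R}\varphi_b(x-X)\}=\frac1{2\pi}\int E(e^{itX+i\omega R})e^{-b^2t^2/2-itx}dt,
$$

and define $F_b$ in the same way from $U$. Split the integral at $|t|=T$ and $|t|=e^L$ and use (4). For $|\omega|\le L$ this gives

$$
|G-G_b|+|F-F_b|\le C(T\varepsilon+T^3b^2+\varepsilon/b)\le Ce^{-L/8}. \tag{6}
$$

Fourier inversion and (4) also give $\sup_xE\varphi_{2b}(x-X)\le C$. Consequently, for every interval $J$,

$$
\Pr(X\in J)\le C(|J|+b). \tag{7}
$$

For $|x|,|\omega|\le L$, the local Lipschitz bound on $\delta$ and the inequality $|y|\varphi_b(y)\le Cb\varphi_{2b}(y)$ give

$$
|G_b-e^{i\omega\delta(x)}F_b|\le E\big[\min\{2,L|\delta(X)-\delta(x)|\}\varphi_b(x-X)\big]\le L^Cb+2\varphi_b(1).
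$$

Combining this with (6),

$$
|G(\omega,x)-e^{i\omega\delta(x)}F(\omega,x)|\le e^{-L/9}\qquad\text{for real }|x|,|\omega|\le L. \tag{8}
$$

The expression inside the modulus has second $\omega$-derivative bounded by $L^C$. Taylor's formula at $\omega=0$ with step $e^{-L/18}$ therefore yields

$$
|h(x)-\delta(x)f(x)|\le e^{-L/20}\qquad\text{for real }|x|\le L. \tag{9}
$$

*Step 2: a bound on $\Delta$ away from the zeros of $f$.* Let $\lambda=10^{-5}$, $\kappa=\lambda/(24B+4)$ and

$$
S=\{z:|\mathrm{Re}\,z|\le L/2,\ |\mathrm{Im}\,z|\le\kappa\sigma\ell\}.
$$

We claim that

$$
|\Delta(z)|\le C\ell\qquad\text{whenever }z\in S\text{ and }|f(z)|\ge e^{-\lambda L}. \tag{10}
$$

By (5), $|F|,|G|\le e^{\lambda L}$ for $|\omega|\le4\kappa\ell$ and $|\mathrm{Im}\,z|\le2\kappa\sigma\ell$. Suppressing $z$, consider the entire function

$$
D(\omega,\nu,z)=G(\omega+\nu)F(\omega)F(\nu)-F(\omega+\nu)G(\omega)G(\nu).
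$$

For $|\omega|,|\nu|\le2\kappa\ell$ and $|\mathrm{Im}\,z|\le2\kappa\sigma\ell$, we have $|D|\le2e^{3\lambda L}$. If all three arguments are also real and $|z|\le L$, then (8) gives $|D|\le e^{-L/10}$, because the factors involving $\delta$ cancel. Apply Lemma 6 successively in $z$, $\omega$ and $\nu$. The result is

$$
|D|\le2e^{(3\lambda-1/270)L}\qquad\text{for }|\omega|,|\nu|\le\kappa\ell,\ z\in S .
$$

Cauchy's estimate for $\partial D/\partial\nu$ at $\nu=0$ now gives

$$
|f\,(G'F-F'G)-ihFG|\le2e^{(3\lambda-1/270)L}\qquad\text{for }|\omega|\le\kappa\ell,\ z\in S. \tag{11}
$$

Fix $z$ as in (10). Put $\alpha(\omega)=F(\omega,z)/f(z)$ and $\beta(\omega)=G(\omega,z)/f(z)$. Both equal $1$ at the origin and are bounded by $e^{2\lambda L}$ on $|\omega|\le4\kappa\ell$.

Apply Lemma 5 to $\alpha\beta$, with $\rho=\kappa\ell$, $\Lambda=e^{4\lambda L}$ and $\eta=1/5$. The exceptional discs have total diameter less than $\rho/2$. Hence some circle $|\omega|=r\in[\rho/2,\rho]$ avoids them, and $|\alpha\beta|\ge e^{-36\lambda L}$ on it. Dividing (11) by $f^3\alpha\beta$ gives, on this circle,

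$$
|\beta'/\beta-\alpha'/\alpha-i\Delta|\le2e^{(42\lambda-1/270)L}\le e^{-L/400}.
$$

Integrating along the circle shows that $\log|\beta|-\log|\alpha|$ differs from $\mathrm{Re}(i\Delta\omega)$ by a constant plus an error of at most $1$.

The circular mean of $\log|\alpha|$ is nonnegative by subharmonicity, and $\log|\alpha|\le2\lambda L$. So the mean of $\big|\log|\alpha|\big|$ is at most $4\lambda L$, and the same holds for $\beta$. Taking the first Fourier coefficient on the circle gives $r|\Delta|/2\le8\lambda L+1$. This proves (10).

*Step 3: the exceptional set.* The case $\omega=0$ of (4) gives, for $z\in S$,

$$
|f(z)|\le Ce^{(\mathrm{Im}\,z)^2/(2\sigma^2)}+3T\varepsilon e^{\sqrt2\kappa L}\le Ce^{(\mathrm{Im}\,z)^2/(2\sigma^2)}.
$$

The probability density $F_b(0,\cdot)$ has mass at least $1/2$ on some interval $[-C,C]$. By (6), there is a real $x_0$ with $|x_0|\le C$ and $f(x_0)\ge c$. Thus, for a constant $C_1$,

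$$
|f(z)/f(x_0)|\le e^{C_1\rho^2}\qquad\text{for }|z-x_0|\le4\rho,\quad1\le\rho\le\kappa\sigma\ell/4 .
$$

Put $c_1=\lambda\log2/(2C_1)$. Choose $c_2\le\kappa\sigma/4$ so small that $2C_1c_2^2\le\lambda/4$ and $8e\exp(-c_1/c_2^2)\le1/8$. Define

$$
\rho_j=2^{-j}c_2\ell,\qquad\eta_j=8e\exp(-c_1L/\rho_j^2),\qquad j=0,\dots,j_*,
$$

where $L^{1/4}\le\rho_{j_*}<2L^{1/4}$. By Lemma 5, $|f|\ge e^{-\lambda L}$ on $|z-x_0|\le\rho_j$ outside at most $C\rho_j^2$ discs with total radius at most $\eta_j\rho_j$. Call these the discs of scale $j$.

Keep all discs of scale $j_*$. For $j<j_*$, keep those that meet the annulus $\rho_j/2\le|z-x_0|\le\rho_j$. Since $\eta_j\le1/8$, the latter lie in $|z-x_0|\ge\rho_j/4\ge\rho_{j_*}/2$.

Let $\Omega$ be the open disc $|z-x_0|<\rho_0$ with the closures of the kept discs removed. Its boundary consists of finitely many circular arcs. The function $\Delta$ is analytic near $\overline\Omega$, and $|\Delta|\le C\ell$ on $\overline\Omega$ by (10). Therefore

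$$
\Delta(x)=\frac1{2\pi i}\int_{\partial\Omega}\frac{\Delta(z)}{z-x}\,dz,\qquad x\in\Omega. \tag{12}
$$

*Step 4: the polynomial.* Let $\mathcal X$ be the set of real $x$ with $|x-x_0|\le\rho_{j_*}/4$ whose distance from every disc of scale $j_*$ exceeds $e^{-c_1\ell/8}$. Then $\mathcal X\subset\Omega$. There are at most $C\ell$ discs of that scale, with total radius at most $C\ell e^{-c_1\ell/4}$. By (7) and Assumption 4,

$$
\Pr(X\notin\mathcal X)\le C\exp(-cL^{1/4}).
$$

For $x\in\mathcal X$, the arcs of scale $j_*$ contribute at most $Ce^{-c\ell}$ to (12). Let $\Gamma$ be the rest of $\partial\Omega$. On $\Gamma$ we have $|z-x_0|\ge2|x-x_0|$, so

$$
\left|\frac1{z-x}-\sum_{l=0}^k\frac{(x-x_0)^l}{(z-x_0)^{l+1}}\right|\le\frac{2|x-x_0|^{k+1}}{|z-x_0|^{k+2}}.
$$

Let $P(x)$ be the real part of the integral of this finite sum against $\Delta(z)\,dz/(2\pi i)$ over $\Gamma$. It is a polynomial of degree at most $k$, with coefficients bounded by $C\ell$. The remainder is at most

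$$
C\ell\,|x-x_0|^{k+1}\rho_0^{-k-1}\Big(1+\sum_{j}2^{j(k+1)}\eta_j\Big)\le C|x-x_0|^{k+1}L^{-k/2},
$$

because $\eta_j=8e\exp(-c_14^j/c_2^2)$. Also, (9) gives $|\delta-\Delta|\le e^{(\lambda-1/20)L}$ on $\mathcal X$.

All moments of $X$ are bounded, and $E\{\delta(X)-P(X)\}^4\le C\ell^4$. Hence

$$
\|\delta-P\|\le CL^{-k/2}+Ce^{-c\ell}+C\ell\Pr(X\notin\mathcal X)^{1/4}\le CL^{-k/2}.\qquad∎
$$

## Appendix B. Proofs of the upper bounds and of Theorem 4

As before, the risk and diameter bounds are trivial for $L<L_0$. Let $Q$ be the criterion $Q_n$ with expectations in place of sample means.

**Lemma 7** *Let $L$ be finite with $L_0\le L\le N$. Then $Q(g)\le\varepsilon/4$, and $Q(\gamma)\le2\varepsilon$ implies $\|\gamma-g\|\le CL^{-k/2}$.*

**Proof** Assumption 4 gives $\Pr(|U|>A)\le Be^{-3L}$. Together with Assumption 2, (3) and Hölder's inequality, this gives $Q(g)\le Ce^{-3L/4}\le\varepsilon/4$.

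Suppose $Q(\gamma)\le2\varepsilon$. Then $\gamma$ is $L$-compatible. With $\delta=g-\gamma$,

$$
|EI_j\delta(X)|=|EI_jR|\le2\varepsilon+(EI_j^2)^{1/2}(ER^4)^{1/4}\Pr(|R|>2A)^{1/4}\le C\varepsilon^{1/4}.
$$

The polynomial of Theorem 1 therefore satisfies $|EI_jP(X)|\le CL^{-k/2}$ for all $j$. By Assumption 1, its coefficients are at most $CL^{-k/2}$ in absolute value. So $\|P\|\le CL^{-k/2}$, and the claim follows. ∎

**Lemma 8** *If $L_0\le L\le\min(N,\log n)$, then $\sup_{\mathcal G}|Q_n-Q|\le\varepsilon/4$ with probability at least $1-Cn^{-1/13}$.*

**Proof** Every average in $Q_n$ is the average of a product $I_j\psi$, where $|\psi|\le2A$ and $\psi$ is indexed by $(\gamma,t,\omega)$. The event $\mathcal B=\{|X|>3BL\text{ or }|U|>A\}$ has probability at most $2Be^{-3L}$. The part of the products supported on $\mathcal B$ contributes at most

$$
2A\sum_j(E_n+E)|I_j|1_{\mathcal B}\le CAe^{-3L/2}+2A\sum_j\big|(E_n-E)|I_j|1_{\mathcal B}\big|.
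$$

The first term is at most $\varepsilon/8$, and the second has mean at most $CAn^{-1/2}$.

Off $\mathcal B$, the function $\psi$ is $L^C$-Lipschitz in $t$, in $\omega$, and in the supremum norm of $\gamma$ on $[-3BL,3BL]$. These parameters have an $n^{-1/3}$-net whose log cardinality is at most $(\log n)^Cn^{1/3}$. Symmetrize, apply the maximal inequality for finitely many Rademacher sums conditionally on the data, and use $EI_j^2\le B$. The expected supremum of this part is at most $C(\log n)^Cn^{-1/3}$. Since $\varepsilon\ge n^{-1/4}$, Markov's inequality completes the proof. ∎

**Proof [Upper bound in Theorem 2]** The criterion $Q$ depends only on the distribution of $(I,X,Y)$. By the first part of Lemma 7, every $\gamma\in\Theta_N$ has $Q(\gamma)\le\varepsilon/4$. Apply the second part with $L=N$, or let $L\to\infty$ if $N=\infty$. ∎

**Proof [Upper bounds in Theorem 3, and Theorem 4]** On the event of Lemma 8, $Q_n(g)\le\varepsilon/2$. Thus $g$, $\hat g$ and $\hat g^{\rm Pretest}$ all belong to $\mathcal C_n$. Every $\gamma\in\mathcal C_n$ has $Q(\gamma)\le2\varepsilon$, and so is within $CL^{-k/2}$ of $g$. Off this event the loss is bounded, and its contribution to the risk is at most $Cn^{-1/13}\le CL^{-k/2}$.

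For the last claim of Theorem 4, note that

$$
|Q_n(\tilde g)-Q_n(g)|\le\big\{L+\max_j(E_nI_j^2)^{1/2}\big\}\{E_n(\tilde g-g)^2\}^{1/2}=o_p(n^{-1/4}).
$$

Hence $Q_n(\tilde g)\le\varepsilon$ with probability tending to one. ∎

## Appendix C. Proofs of the lower bounds

In this appendix, constants depend only on $(k,\sigma)$. For an integer $M$, let $a=\sigma/\sqrt M$. Let $\xi_M$ be a sum of $M$ i.i.d. Laplace variables, with characteristic function $(1+a^2t^2)^{-M}$. This is at most $e^{-\sigma^2t^2/2}$ when $a|t|\le1$, and at most $2^{-M}$ otherwise. So $\xi_M$ satisfies (2) whenever $M\ge2N$.

The next lemma shows that $\xi_M$ can be removed exactly from any sufficiently regular density.

**Lemma 9** *There is an absolute constant $M_0$ such that the following holds for $M\ge M_0$. Let $H$ be analytic on $|\mathrm{Im}\,v|\le4\sigma\sqrt M$ and real on the real line, with*

$$
a|H'|\le1/2,\qquad\sigma^2|H''|\le1/32
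$$

*throughout this strip. If $p=e^{-H}$ is integrable on the real line, then $q=(1-a^2\partial^2)^Mp$ is positive and integrable, and its convolution with the law of $\xi_M$ is $p$.*

**Proof** Since $H'$ is bounded, Cauchy's estimates bound each derivative of $p$ by a multiple of $p$. Integrability and the convolution identity follow, the latter by Fourier transformation. It remains to prove positivity.

Fix a real $w$. We have

$$
q(w)=\partial_{\zeta_1}^M\partial_{\zeta_2}^M\big\{e^{\zeta_1+\zeta_2}p(w+a\zeta_1-a\zeta_2)\big\}\Big|_{\zeta_1=\zeta_2=0}.
$$

Choose a real $x$ such that

$$
x=w+a(r_1-r_2),\qquad r_1=\frac M{1-aH'(x)},\qquad r_2=\frac M{1+aH'(x)}.
$$

Such an $x$ exists because $r_1-r_2$ is a bounded continuous function of $x$. Both radii are at most $2M$.

Apply Cauchy's formula on the circles $\zeta_j=r_je^{i\theta_j}$, and expand $H$ to first order about $x$. By the choice of the radii, $q(w)$ is a positive multiple of

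$$
\frac1{(2\pi)^2}\int_{-\pi}^{\pi}\!\int_{-\pi}^{\pi}\exp\Big\{M\sum_{j=1}^2(e^{i\theta_j}-1-i\theta_j)+\mathcal E\Big\}\,d\theta_1d\theta_2, \tag{13}
$$

where the Taylor remainder satisfies

$$
|\mathcal E|\le\frac{a^2}{64\sigma^2}\big|r_1(e^{i\theta_1}-1)-r_2(e^{i\theta_2}-1)\big|^2\le\frac M4\sum_{j=1}^2(1-\cos\theta_j).
$$

Without $\mathcal E$, the integral (13) equals $(M^Me^{-M}/M!)^2\sim(2\pi M)^{-1}$. Put

$$
K_s=\frac1{2\pi}\int_{-\pi}^\pi e^{-sM(1-\cos\theta)}d\theta\sim(2\pi sM)^{-1/2}.
$$

Since $|e^{\mathcal E}-1|\le e^{|\mathcal E|}-1$, including $\mathcal E$ changes (13) by at most $K_{3/4}^2-K_1^2\sim\frac13(2\pi M)^{-1}$. Hence (13) is positive for $M\ge M_0$, uniformly in $H$ and $w$. ∎

**Proof [Lower bound in Theorem 2]** Assume $N<\infty$, and let $M$ be large.

*The observed data.* Put $\tau=12\sigma\sqrt M$. Let $Z$, $V$ and $Y$ be independent. The variable $Z$ is uniform on $k+1$ equally spaced points from $-1$ to $1$. The densities of $V$ and $Y$ are proportional to

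$$
\cosh(v/\tau)^{-M}\qquad\text{and}\qquad\cosh(y/\sqrt M)^{-M}.
$$

Set $X=Z+V$ and $I_j=Z^j$.

Since $c\min(x^2,|x|)\le\log\cosh x\le x^2/2$, both $V$ and $Y$ have tails bounded by $C\exp\{-c\min(x^2,x\sqrt M)\}$. As $M\to\infty$, $V$ converges with all its moments to a normal variable. In the limit, $E(X^l\mid Z)$ is a monic polynomial of degree $l$ in $Z$. So Assumption 1 holds for large $M$ and $B$.

*Two effect functions.* Let $s(x)=\tau\tanh(x/\tau)$. The square matrix with entries $E\{s(X)^l\mid Z=z\}$, for $0\le l\le k$ and $z$ in the support of $Z$, converges to an invertible matrix. There is thus a unique monic polynomial $P_M$ of degree $k+1$ with $E\{P_M(s(X))\mid Z\}=0$, and its coefficients converge as $M\to\infty$. For a small constant $\eta>0$, put

$$
g_0=0,\qquad g_1(x)=\eta M^{-k/2}P_M(s(x)),\qquad U_m=Y-g_m(X)\quad(m=0,1).
$$

Then $E(U_m\mid Z)=0$ and $\|g_1\|\ge c\eta M^{-k/2}$.

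On the strip $|\mathrm{Im}\,\zeta|\le\pi/4$ we have $|\tanh\zeta|\le1$ and $|\cosh\zeta|^{-2}\le2$. Therefore, for $|\mathrm{Im}\,x|\le4\sigma\sqrt M$,

$$
|g_1|\le C\eta\sqrt M,\qquad|g_1'|\le C\eta,\qquad|g_1''|\le C\eta/\sqrt M. \tag{14}
$$

Also $|g_1(0)|\le C$. So both models satisfy Assumption 4 when $M\ge N$ and $B\ge B_0$.

*Both models have unmeasured instruments.* Given $Z=z$, the density of $(V,U_m)$ at $(v,u)$ is proportional to $e^{-H(v)}$, where

$$
H(v)=M\log\cosh(v/\tau)+M\log\cosh\big[\{u+g_m(z+v)\}/\sqrt M\big].
$$

For small $\eta$, (14) shows that $H$ is analytic on the strip of Lemma 9. On that strip, uniformly in $u$ and $z$,

$$
a|H'|\le\tfrac1{12}+C\eta,\qquad\sigma^2|H''|\le\tfrac1{72}+C\eta.
$$

Fix $\eta$ so that Lemma 9 applies, and apply it for each $(u,z)$. This represents the law of $(Z,X,U_m)$ as that of $(Z,W_m+\xi_M,U_m)$, with $\xi_M$ independent of $(Z,W_m,U_m)$.

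Take $M=\max(\lceil2N\rceil,M_1)$ for a large constant integer $M_1$. Both models lie in $\mathcal P_N$ and have the same observed distribution, while $\|g_1-g_0\|\ge cN^{-k/2}$. ∎

**Proof [Lower bound in Theorem 3]** The two models above cannot be distinguished at any sample size, so the minimax risk is at least $cN^{-k/2}$. Since $\mathcal P_\infty\subset\mathcal P_N$, it remains to prove the bound $c(\log n)^{-k/2}$ over $\mathcal P_\infty$.

Start from the same two models, now with $M=\lceil C_2\log n\rceil$ for a large constant $C_2$. We can write $\xi_M=(2a^2\Gamma)^{1/2}\epsilon$, where $\Gamma$ is Gamma$(M,1)$ and $\epsilon$ is an independent standard normal variable. Let $\Gamma^\circ$ be $\Gamma$ clipped to $[M/2,2M]$, and define

$$
X_m^\circ=W_m+(2a^2\Gamma^\circ)^{1/2}\epsilon,\qquad
U_m^\circ=U_m1_{\{|U_m|\le\sqrt M\}}-\mu_m(Z),\qquad
Y_m^\circ=g_m(X_m^\circ)+U_m^\circ.
$$

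Here $\mu_m(Z)=E(U_m1_{\{|U_m|\le\sqrt M\}}\mid Z)$, which is $O(e^{-cM})$ because $E(U_m\mid Z)=0$.

We check that the new models lie in $\mathcal P_\infty$.

- Since $2a^2\Gamma^\circ\ge\sigma^2$, the treatment $X_m^\circ$ contains an independent $N(0,\sigma^2)$ summand.
- The error $U_m^\circ$ is uniformly sub-Gaussian, with mean zero given $Z$.
- The variables $W_m=X-\xi_M$ and $X_m^\circ$ are uniformly sub-exponential.
- We have $X_m^\circ=X$ outside an event of probability $Ce^{-cM}$, so the matrix in Assumption 1 changes by $o(1)$.

Outside an event of probability $Ce^{-cM}$, the new observation equals $(Z,X,Y-\mu_m(Z))$. The log density of $Y$ has derivative at most $\sqrt M$ in absolute value. Hence both new observed distributions are within total variation distance $Ce^{-cM}$ of the original common one. For large $C_2$, their $n$-fold products are within total variation distance $1/2$ of each other.

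Let $\nu$ be the minimum of the laws of $X_0^\circ$ and $X_1^\circ$. By (14),

$$
\|g_1\|_{L^2(\nu)}^2\ge cM^{-k}-CMe^{-cM}\ge cM^{-k}.
$$

Both loss functions dominate the $L^2(\nu)$ distance. By the triangle inequality, the two risks of any estimator sum to at least $\frac12\|g_1-g_0\|_{L^2(\nu)}\ge c(\log n)^{-k/2}$. ∎

Finally, when $k=1$, symmetry and uniqueness make $P_M$ even. Then $g_1(X)$ has the same law given $Z=1$ and given $Z=-1$. So $U_m$ and $U_m^\circ$ are independent of $Z$, as stated in Remark 2.
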